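# On the Depth of ReLU Networks with Nearly Standard Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit of a deep ReLU network divides the input space by a bent hyperplane. This paper asks what a network can approximate when its partition of $[0,1]^n$ must remain a slight deformation of a grid, or of a few families of parallel hyperplanes. The answer changes exactly at depth $n$. With $\Phi<n$ hidden layers, no bounded number of families gives universal approximation, whatever the width. Under a bound on the slope of the output, the number of families needed to approximate Lipschitz functions within $\varepsilon$ is of order $\varepsilon^{1-n/\Phi}$. With $\Phi\ge n$, every continuous function can be approximated over a uniform grid whose knots are moved by an arbitrarily small fraction of the mesh size. The minimum number of units for Lipschitz functions is then of order $\varepsilon^{-\lceil n/2\rceil}$ if $\Phi=n$, and $\varepsilon^{-n/2}$ if $\Phi>n$. Thus one further layer improves the rate exactly when $n$ is odd.

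## 1 Introduction

Huang (2024, 2026) explains a ReLU network through its partition of the input space, arranging the knots (the boundaries between regions) in strict partial orders. The basic example is the *standard partition*, a grid made of $n$ such orders. The proof of theorem 33 of Huang (2026) seeks a universal approximator in the plane whose partition is a slight modification of this grid. A subsequent remark asserts the extension to every dimension $n$, with no further condition on the depth.

It is natural to ask how much depth such a simple partition costs. An unmodified grid is useless, because a continuous function that is affine on its cells has vanishing mixed differences and so equals $g_1(x_1)+\dots+g_n(x_n)$. Every interaction between variables must therefore come from the small bends of the knots. We prove that these suffice if and only if the depth is at least $n$, and we determine the cost on both sides of this threshold.

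### 1.1 Background

Without a condition on the partition, one hidden layer is universal, so depth separations for approximation restrict the size of the network (e.g., Safran, 2026). At a sufficiently large fixed depth, the optimal number of units for Lipschitz functions is of order $\varepsilon^{-n/2}/\sqrt{\log(1/\varepsilon)}$ (Shen, Yang, & Zhang, 2022).

Hertrich et al. (2023) and Grillo, Hertrich, and Loho (2025) obtain depth bounds at unlimited width by restricting the knots to the braid arrangement. The latter prove that $\Omega(\log\log n)$ layers are then needed to represent the maximum exactly. In their setting a unit may follow several prescribed hyperplanes but cannot leave them. In ours it follows one hyperplane but may bend, and only approximation is required.

The closest approximation results concern sums of ridge functions. Lin and Pinkus (1993) characterized when such sums are dense. Sharp rates are due to Maiorov (1999) and, for multivariate ridge functions, to Geuchen et al. (2024). These results do not directly cover bent knots, since a small bend multiplied by a large weight is not a small perturbation of the output. To our knowledge, neither the depth threshold nor the rates below have been obtained before.

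### 1.2 Research Methodology

The lower bounds start from the usual expansion of a network over input–output chains of units (e.g., Choromanska et al., 2015). A chain meets at most $\Phi$ orders. We apply this fact both to the linear function on a region and to the inequalities that define the region, which eliminates the unknown deformation. We then count dimensions, or count sign patterns as in Warren (1968) and Yarotsky (2017).

The constructions use a gate of three units that stores a function in the bend of one knot. The gates are connected as in a tensor train (Oseledets, 2011). For odd $n$ we also reuse units through a periodic first layer, an idea related to the constructions of Daubechies et al. (2022).

### 1.3 Paper Organization

Section 2 defines the partitions and describes their regions. Section 3 proves that depth $n$ is necessary (theorem 1), and section 4 that it is sufficient (theorem 2). Section 5 gives the minimum number of units (theorem 3), and section 6 the minimum number of orders below depth $n$ (theorem 4). Section 7 summarizes the results, and section 8 discusses their limits.

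## 2 Partition of Input Space

Section 2.1 makes the notion of a slight modification precise. Section 2.2 describes a region by a number of coefficients that does not depend on the width.

### 2.1 Preliminaries

Throughout, $n\ge2$, $U=[0,1]^n$ and $\sigma(t)=\max\{t,0\}$. A network $\mathfrak N$ of depth $\Phi$ has $\Phi$ hidden ReLU layers, links between adjacent layers only, and an affine output unit computing $g$. The input of a hidden unit $u$ is denoted by $z_u(x)$. Distances and errors are measured in the maximum norm, and $\mathcal F$ is the set of $1$-Lipschitz functions on $U$. The relation $\asymp$ means equality up to factors depending only on $n$ and $\Phi$, as $\varepsilon\to0$.

**Definition 1 (Straightening and orders).** A hidden unit is *local* if $z_u$ takes both signs on $U$. A *straightening* of $\mathfrak N$ is a homeomorphism $S:U\to U$, together with an affine function $\lambda_u$ for each local unit, such that
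$$\operatorname{sgn}z_u(x)=\operatorname{sgn}\lambda_u(S(x))\qquad(x\in U).\tag{2.1}$$
The local units whose hyperplanes $\lambda_u=0$ have a given normal form an *order*, and this normal is its *direction*. The straightening is *standard* if all directions are among the coordinate vectors $\mathbf e_1,\dots,\mathbf e_n$. Its *displacement* is $\delta=\max_x|S(x)-x|$.

The hyperplanes need not be equally spaced. An order may contain units from different layers and of both orientations, so Huang's two-sided solutions are included.

**Definition 2 (Solution).** An *$\varepsilon$-solution* for $f$ is a network with a straightening such that $\|f-g\|\le\varepsilon$ and $\delta\le\varepsilon$. It is *stable* if also $\delta\operatorname{Lip}(g)\le\varepsilon$.

Stability ensures that a displacement of size $\delta$ changes the output by at most $\varepsilon$. It is used only in section 6.

**Remark.** Requiring only that the knots of each family do not cross would give no depth threshold growing with $n$. Indeed, replace the univariate functions in the superposition theorem of Kolmogorov (1957) by piecewise linear ones. This gives universal networks of depth two with $3n+1$ such families.

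### 2.2 Local Description of Regions

Fix a straightening with directions $w_1,\dots,w_\psi$, allowing empty orders. Let $\mathcal W_l$ be the span of all functions of the form $F(w_{i_1}\cdot y,\dots,w_{i_l}\cdot y)$. Then $\mathcal W_l\mathcal W_{l'}\subset\mathcal W_{l+l'}$.

The *mask* $\chi_u(y)$ of a local unit is the indicator of $\lambda_u(y)>0$. The mask of any other unit is $1$ if $z_u\ge0$ on $U$, and $0$ otherwise. Replace the activation of each unit $u$ by multiplication by $\chi_u(y)$. The input of $u$ and the output of the network then become affine functions of $x$, denoted by $\ell_u^y$ and $\ell^y$. By equation 2.1,
$$g(S^{-1}(y))=\ell^y(S^{-1}(y)).\tag{2.2}$$

**Definition 3 (Guards and data).** A point $y\in U$ is *regular* if it lies on no hyperplane $\lambda_u=0$. For such a point, each order $i$ and each side $\pm$, the *guard* is the unit $u$ of that order whose hyperplane is nearest to $y$ on that side. Ties are broken by a fixed rule. Put
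$$\ell^y_{i,\pm}=\operatorname{sgn}(\lambda_u(y))\,\ell_u^y,$$
or $\ell^y_{i,\pm}=1$ if there is no guard. The *data* at $y$ are the $(2\psi+1)(n+1)$ coefficients of $\ell^y$ and of the $\ell^y_{i,\pm}$.

**Lemma 1 (Influence of depth).** *For a unit $u$ of layer $l$, the coefficients of $\ell_u^y$ are linear combinations of products of at most $l-1$ masks. Those of $\ell^y$ are linear combinations of products of at most $\Phi$ masks. Each entry of the data agrees, at regular points, with an element of $\mathcal W_\Phi$.*

*Proof.* The first two statements follow by induction on the layer. Every mask lies in $\mathcal W_1$. The choice of a guard of order $i$, and its sign, depend only on $w_i\cdot y$. Hence
$$\ell^y_{i,\pm}=\theta_0(y)+\sum_u\theta_u(y)\ell_u^y,\qquad \theta_0,\theta_u\in\mathcal W_1,\tag{2.3}$$
where the sum is over hidden units. The last statement follows. ∎

**Lemma 2 (The guards determine the region).** *For regular $y$, the convex set*
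$$O_y=\{x\in U:\ \ell^y_{i,\pm}(x)>0\text{ for all }i,\pm\}$$
*contains $S^{-1}(y)$, and $g=\ell^y$ on it.*

*Proof.* Let $\Omega$ be the set of $x\in U$ with $\operatorname{sgn}z_u(x)=\operatorname{sgn}\lambda_u(y)$ for all local $u$. It is open in $U$ and contains $S^{-1}(y)$. On its closure $\bar\Omega$, induction on the layer gives $z_u=\ell_u^y$ and $g=\ell^y$. In particular $\Omega\subset O_y$.

Let $x\in\bar\Omega\cap O_y$. By equation 2.1, $S(x)$ lies strictly on the same side as $y$ of the hyperplane of every guard. The same then holds for every hyperplane, so $x\in\Omega$. Thus $\Omega$ is open and closed in the connected set $O_y$, and $\Omega=O_y$. ∎

## 3 Necessity of Depth $n$

This section shows that a bounded number of orders cannot be universal below depth $n$. The directions may vary freely, and the deformation need not be small. It is enough that its distortion is controlled.

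We use three facts about semialgebraic sets (Bochnak, Coste, & Roy, 1998, sections 2.8 and 9.3). Dimension does not increase under semialgebraic maps. It is unchanged by closure. The dimension of a family is at most that of its base plus the largest dimension of a fibre.

**Theorem 1 (Obstruction at unlimited width).** *Suppose that $\min\{\Phi,\psi\}<n$. There is an integer $d$ such that almost every polynomial $f$ of degree at most $d$ has the following property. No sequence of networks of depth $\Phi$, with equicontinuous straightenings having at most $\psi$ orders, converges uniformly to $f$ on $U$.*

*Proof.* Put $R=\psi^\Phi$, fix an integer $k>(2\psi+1)(n+1)R$, and let $\mathcal J=\{0,\dots,k-1\}^R$.

*Test points.* Given a network, number the $\Phi$-tuples of its directions by $I=1,\dots,R$. Each tuple spans a proper subspace, so it is orthogonal to some $\omega_I$ with $|\omega_I|=1$. Define
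$$y_j=y_*+\sum_{I=1}^Rj_I(4k)^{-I}\omega_I\qquad(j\in\mathcal J),$$
where $y_*$ is within $1/4$ of the centre of $U$ and is chosen so that all $y_j$ are regular. These points lie in $U$. Considering the first index at which two labels differ shows that their mutual distances are at least $\frac34(4k)^{-R}$.

A function of the $I$th tuple of projections, evaluated at $y_j$, does not depend on $j_I$. Let $V\subset\mathbb R^{\mathcal J}$ be spanned by the functions that are independent of at least one coordinate, so that $\dim V\le Rk^{R-1}$. By lemma 1, the data at all the $y_j$ form a point of $V^{(2\psi+1)(n+1)}$. This space has dimension less than $k^R$ and does not depend on the network.

*A small set of graphs.* Any point of this space defines sets $O_j\subset U$ and affine functions $\ell_j$, as in lemma 2. When all $O_j$ are nonempty, let $\xi_j$ be the lexicographically least point of $\bar O_j$. The map from the data to $(\xi_j,\ell_j(\xi_j))_{j\in\mathcal J}$ is semialgebraic, so the closure $Z$ of its image has $\dim Z<k^R$. By lemma 2, every network under consideration satisfies
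$$(\xi_j,g(\xi_j))_{j\in\mathcal J}\in Z.\tag{3.1}$$

*Exceptional polynomials.* Let $d=k^R$, and let $\mathcal P$ be the space of polynomials of degree at most $d$. Let $\mathcal B_1$ consist of those $f\in\mathcal P$ for which $(\xi_j,f(\xi_j))_j\in Z$ for some pairwise distinct points $\xi_j$. Interpolation at $k^R$ distinct points imposes independent conditions on $\mathcal P$. Hence
$$\dim\mathcal B_1\le\dim Z+\dim\mathcal P-k^R<\dim\mathcal P.$$
Let $\mathcal B_2$ consist of the polynomials that are affine on some line. Each line imposes $d-1$ conditions, and the lines form a family of dimension $2n-2<d-1$. Thus $\mathcal B_1\cup\mathcal B_2$ has measure zero.

*Passage to the limit.* Suppose that a sequence as in the statement converges to $f\in\mathcal P\setminus\mathcal B_2$. The largest length of a segment on which $g$ is affine tends to zero, since otherwise $f$ would be affine on a segment. By lemma 2, $|\xi_j-S^{-1}(y_j)|\to0$. Equicontinuity of the maps $S$ keeps the points $S^{-1}(y_j)$ uniformly apart. Along a subsequence, the $\xi_j$ therefore converge to distinct points, and equation 3.1 gives $f\in\mathcal B_1$. ∎

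**Corollary 1 (Failure of slight modifications).** *If $\min\{\Phi,\psi\}<n$, there are a polynomial $f\in\mathcal F$ and an $\varepsilon>0$ such that $f$ has no $\varepsilon$-solution of depth $\Phi$ with at most $\psi$ orders.*

*Proof.* Choose $f$ in theorem 1 with small coefficients. If solutions existed for a sequence $\varepsilon\to0$, their straightenings would converge uniformly to the identity and hence be equicontinuous. ∎

For standard partitions, a bound weaker by one layer needs no control of the distortion.

**Proposition 1 (Arbitrary distortion).** *If $\Phi\le n-2$ and $\mathfrak N$ has a standard straightening that fixes the corners of $U$, then $\|g-x_1\cdots x_n\|\ge2^{-n}$.*

*Proof.* By equation 2.2 and lemma 1, $g$ agrees on $\{0,1\}^n$ with a polynomial of degree at most $\Phi+1<n$. Its alternating sum over the corners is therefore zero, while that of $x_1\cdots x_n$ is $\pm1$. ∎

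## 4 Function Construction over Standard Partitions

Section 4.1 introduces the gate. Section 4.2 uses gates to approximate an arbitrary function over a nearly uniform grid.

### 4.1 Principle of a Gate

A function $v$ computed by one layer can be passed through the next as $\sigma(v+K)-K$, with $K>\|v\|$. We call this a *wire*. It is not a local unit. Wires make the input coordinates available in every layer, and they allow the depth to be increased without changing the partition.

**Definition 4 (Gate).** Fix $0<\eta<1/2$. A *gate* has a direction $w$, a centre $t$, a half-width $h>0$, an amplitude $\Lambda>0$ and an input $v(x)$. With $s=(w\cdot x-t)/h$, its output is
$$G=\sigma(\Lambda s+v)-\tfrac\Lambda2\sigma(s+1)-\tfrac\Lambda2\sigma(s-1).$$
Its *zone* is the set $|s|<1$, and it is *open* where $s\ge1$. It is *admissible* if $|v|\le\eta\Lambda\max\{1,|s|\}$ on $U$.

Write $\kappa(s)=\min\{1,\sigma(2-2|s|)\}$ and $\tilde s=s+\kappa(s)v/\Lambda$.

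**Lemma 3 (Properties of a gate).** *An admissible gate satisfies*
$$G=\mathbf 1_{\{s\ge1\}}v+e,\tag{4.1}$$
*where the residual $e$ vanishes outside the zone and $|e|\le2\Lambda$. We have $\tilde s=s$ outside the zone and $|\tilde s|<1$ inside it. The inputs of the three units have the signs of $\tilde s$, $\tilde s+1$ and $\tilde s-1$.*

*Proof.* For $|s|\ge1/2$, admissibility shows that $\Lambda s+v$ has the sign of $s$. This gives equation 4.1 with $e=0$ outside the zone. Inside the zone, the first term of $G$ lies in $[0,2\Lambda]$ and the rest lies in $[-\Lambda,0]$.

For $|s|\le1/2$ we have $\Lambda\tilde s=\Lambda s+v$ and $|\tilde s|<1$. For $1/2\le|s|<1$ we have $|\tilde s-s|<1-|s|\le|s|$, so $\tilde s$ has the sign of $s$ and $|\tilde s|<1$. For $|s|\ge1$ we have $\kappa(s)=0$. The sign statements follow. ∎

### 4.2 A Solution of Universal Approximation

**Theorem 2 (Construction over a uniform grid).** *Let $\Phi\ge n$ and $0<\eta<1/2$. Put $\beta=\lceil n/2\rceil$ if $\Phi=n$, and $\beta=n/2$ if $\Phi>n$. For $0<\varepsilon<1$, every $f\in\mathcal F$ has a standard $\varepsilon$-solution of depth $\Phi$ with at most $C(n,\Phi,\eta)\,\varepsilon^{-\beta}$ units. Its hyperplanes form a uniform grid of some mesh $h\le\varepsilon$, each belongs to exactly one local unit, and $\delta\le\eta h$.*

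*Proof.* In steps 1 to 7, constants depend only on $n$ and $\eta$.

*Step 1: the grid.* Fix integers $A,B\ge1$ and $1\le r\le n-1$. Put $m=AB$ and $J=\{0,\dots,m\}$. For $1\le c\le m$, call $[(c-1)/m,c/m]$ *slot* $c$. Let $h=1/(4mQ)$, where the integer $Q\ge2$ is fixed in step 4. *Position* $\nu$ of slot $c$ is the grid point
$$(c-1)/m+(4\nu-2)h,\qquad 1\le\nu\le Q.$$
All gates have half-width $h$, so zones centred at different positions of one axis have disjoint closures.

*Step 2: the first layer.* Put $H_0=1$. For $1\le c\le m$, let
$$H_c(x_1)=\tfrac12\big(\sigma(s+1)-\sigma(s-1)\big),\qquad s=(x_1-t)/h,$$
where $t$ is position 2 of slot $c$. This ramp rises from $0$ to $1$. Define
$$p_0=1,\qquad p_b=\sum_{a=0}^{A-1}(-1)^aH_{aB+b}\quad(1\le b\le B).$$
For $0\le a<A$, put $H_c^a=1$ if $c\le aB$, and $H_c^a=0$ if $c>(a+1)B$. For $1\le b\le B$, put $H^a_{aB+b}=p_b$ if $a$ is even, and $H^a_{aB+b}=1-p_b$ if $a$ is odd.

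On $I_a=[a/A,(a+1)/A+3h]$, the ramps with $c\le aB$ equal $1$ and those with $c>(a+1)B$ equal $0$. Hence
$$H_c^a(x_1)=H_c(x_1)\qquad(c\in J,\ x_1\in I_a).\tag{4.2}$$
In particular, for each $x_1$ the sequence $p_0,\dots,p_B$ lies in $[0,1]$ and splits into at most four runs of equal terms.

We can write $H^a_c=\sum_bL_a(c,b)p_b$. Here $L_a(\cdot,0)$ is the indicator of an initial interval, and for $b\ge1$, $L_a(\cdot,b)$ is $(-1)^a$ times the indicator of $\{aB+b\}$.

*Step 3: the weights.* Define the mixed differences $D$ on $J^n$ by $\sum_{i\le j}D(i)=f(j/m)$. A *route* is a pair $(b,j')$ with $0\le b\le B$ and $j'=(j_2,\dots,j_n)\in J^{n-1}$. Put
$$W_a(b,j')=\sum_cL_a(c,b)D(c,j').$$
Call a box of routes *thin* if some coordinate $j_k$ takes a single nonzero value on it. The sum of $W_a$ over a thin box is a signed sum of at most two sums of $D$ over boxes with the same property. Each of these telescopes to at most $2^{n-1}$ differences of $f$ between points at distance $1/m$. Splitting also along the runs of $p_b$, we obtain
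$$\Big|\sum_EW_a\Big|+\Big|\sum_Ep_bW_a\Big|\le\frac Cm\qquad\text{for every thin box }E.\tag{4.3}$$

*Step 4: layers $2,\dots,n$.* Regard $p_b$ as the output of a node $(b)$ of layer 1. The later nodes are as follows.

- For $2\le k\le r$, layer $k$ has nodes $(b,j_2,\dots,j_k)$. The input is the output of $(b,j_2,\dots,j_{k-1})$.
- Layer $r+1$ has nodes $(j_{r+1},\dots,j_n,a)$. The input is the sum of the outputs of all nodes $(b,j_2,\dots,j_r)$, with weights $W_a(b,j')$.
- For $r+1<k\le n$, layer $k$ has nodes $(j_k,\dots,j_n,a)$. The input is the sum over $j_{k-1}$ of the outputs of $(j_{k-1},\dots,j_n,a)$.

Let $F_a$ be the sum over $j_n$ of the outputs of $(j_n,a)$. We regard it as the input of a formal node $(a)$ of layer $n+1$. For fixed $a$, a route passes through exactly one node of each layer.

For $2\le k\le n$, a node of layer $k$ is a wire if $j_k=0$, and we count it as always open. Otherwise it is a gate with direction $\mathbf e_k$, centred in slot $j_k$. The gates of one slot occupy positions $1,2,\dots$ in the lexicographic order of their labels. Let $Q\ge2$ be the least integer that accommodates them. Then
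$$1/h\le C(Bm^{r-1}+Am^{n-r}),\tag{4.4}$$
and the same bound holds for the number of nodes.

*Step 5: amplitudes and errors.* Fix $x$, and let $c_k$ be a slot containing $x_k$. In layer $k$, the nodes with $j_k<c_k$ are open and those with $j_k>c_k$ are not. The open nodes with $j_k=c_k$ form a lexicographic initial segment. For fixed $a$, the routes whose node in layer $k$ is open therefore form a disjoint union of at most $C$ boxes, and so do the remaining routes.

At most one gate $\gamma_k$ of layer $k$ has $x$ in its zone. Let $e_k$ be its residual, or $0$ if there is no such gate.

We choose a common amplitude $\Lambda_k$ for each layer, by induction. For $k\le r$, lemma 3 bounds the inputs by a constant, so a constant $\Lambda_k$ is admissible and $|e_k|\le C$.

Now let $\gamma$ be a node of layer $k>r$ with last entry $a$. Expanding equation 4.1 through the earlier layers gives its input as
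$$v_\gamma=\sum_{E_1}p_bW_a+\sum_{l=2}^re_l\sum_{E_l}W_a+\sum_{l=r+1}^{k-1}\vartheta_le_l,\qquad\vartheta_l\in\{0,1\}.\tag{4.5}$$
Here $E_1$ consists of the routes through $\gamma$ that are open in layers $2,\dots,k-1$. For $l\ge2$, $E_l$ consists of the routes through both $\gamma_l$ and $\gamma$ that are open in the layers strictly between them.

Passing through a gate fixes a coordinate at a nonzero value. So each $E_l$ with $l\ge2$ is a disjoint union of at most $C$ thin boxes, and the same holds for $E_1$ if $\gamma$ is a gate. By equation 4.3 and induction, every gate of a layer $r<k\le n$ has $\|v_\gamma\|\le C/m$. An amplitude $\Lambda_k=C/m$ is thus admissible, and $|e_k|\le C/m$.

Apply equation 4.5 to $F_a$, and write $c'=(c_2,\dots,c_n)$. Then $E_1\subset\{j'\le c'\}$. A route in the difference has a first node that is not open, say in layer $k$, and then $j_k=c_k\ne0$. Hence the difference is a disjoint union of at most $C$ thin boxes. For all $x\in U$ we obtain
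$$F_a(x)=\sum_{c\in J}H_c^a(x_1)\Delta_c+O(1/m),\qquad\Delta_c=\sum_{j'\le c'}D(c,j').\tag{4.6}$$
The partial sums of the $\Delta_c$ are the values $f(c/m,c'/m)$, so $|\Delta_c|\le1/m$ for $c\ge1$. Equation 4.2 now gives
$$|F_a(x)-f(x)|\le C/m\qquad(x_1\in I_a).\tag{4.7}$$
If $A=1$, take $g=F_0$. This network has depth $n$.

*Step 6: the extra layer when $A>1$.* For $1\le a<A$, place in layer $n+1$ a gate $G_a$ with direction $\mathbf e_1$, input $F_a-F_{a-1}$ and centre $t_a=a/A+2h$. This centre is position 1 of slot $aB+1$.

Since $t_a\in I_{a-1}\cap I_a$, the vectors $H^a$ and $H^{a-1}$ agree at $t_a$. The ramps have slope $1/(2h)$ on disjoint intervals, so
$$\sum_c|H_c^a(x_1)-H_c^{a-1}(x_1)|\le2\sum_b|p_b(x_1)-p_b(t_a)|\le\frac{|x_1-t_a|}h.$$
The term $c=0$ vanishes. Equation 4.6 therefore gives $|F_a-F_{a-1}|\le(|s|+C)/m$, and an amplitude $C/m$ is admissible.

Put $g=F_0+\sum_aG_a$. Let $a$ be the last index whose gate is open at $x$, or $0$ if none is. Then $x_1\in I_a$, and $g(x)$ equals $F_a(x)$ plus at most one residual. By equation 4.7, $\|g-f\|\le C/m$.

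*Step 7: the partition.* Define
$$S_k(x)=x_k+h\sum_\gamma\kappa(s_\gamma)v_\gamma/\Lambda_\gamma,$$
where the sum is over the gates with direction $\mathbf e_k$. At most one term is nonzero, so $\delta\le\eta h$. By lemma 3, $S_k$ keeps $x_k$ in its zone and equals $x_k$ outside the zones. Thus equation 2.1 holds for all gates and ramps, with distinct hyperplanes of the grid. For each unused interior hyperplane of the grid, add a first-layer unit with zero output weights. Equation 2.1 holds for it too, since its hyperplane meets no zone of the same direction.

It remains to see that $S$ is bijective. For $k\ge2$, the inputs of layer $k$ depend only on $x_1,\dots,x_{k-1}$. Since $2\eta<1$, $S_k$ is an increasing bijection of $[0,1]$ in $x_k$ when those variables are fixed. So, for fixed $x_1$, the map $(S_2,\dots,S_n)$ is a bijection of $[0,1]^{n-1}$.

Outside the zones of the $G_a$ we have $S_1=x_1$. Inside one such zone all ramps are constant, so neither $(S_2,\dots,S_n)$ nor the input of $G_a$ depends on $x_1$. There we first solve uniquely for $x_2,\dots,x_n$, and then for $x_1$ by monotonicity. Thus $S$ is a continuous bijection of $U$, hence a homeomorphism.

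*Step 8: the count.* Take $m$ of order $1/\varepsilon$, large enough that the error and $h$ are at most $\varepsilon$. The number of units is bounded as in equation 4.4.

- The choice $A=1$, $B=m$, $r=\lfloor n/2\rfloor$ gives depth $n$ and $O(m^{\lceil n/2\rceil})$ units.
- For odd $n$ and a square $m$, the choice $A=B=\sqrt m$, $r=(n+1)/2$ gives depth $n+1$ and $O(m^{n/2})$ units.

Wires supply any further layers. ∎

**Corollary 2 (Depth threshold).** *Standard $\varepsilon$-solutions of depth $\Phi$ exist for all continuous $f$ and all $\varepsilon>0$ if and only if $\Phi\ge n$.*

*Proof.* Necessity is corollary 1. Sufficiency follows from theorem 2, since the multiples of elements of $\mathcal F$ are dense in $C(U)$. ∎

**Remark.** In the sense of definition 2, the planar solution proposed by Huang (2026) thus exists, although the bends must be designed and cannot be dispensed with. Its extension to higher dimensions fails exactly when $2\le\Phi<n$.

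## 5 Minimum Number of Units

This section proves that both exponents of theorem 2 are optimal. Let $\Theta_\Phi(\varepsilon)$ be the least $N$ such that every $f\in\mathcal F$ has a standard $\varepsilon$-solution of depth $\Phi$ with at most $N$ hidden units.

We use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995): $q\ge T$ polynomials of degree at most $d$ in $T$ real variables have at most $(8\mathrm e\,dq/T)^T$ sign vectors in $\{-,0,+\}^q$.

**Theorem 3 (Optimal size).**
$$\Theta_n(\varepsilon)\asymp\varepsilon^{-\lceil n/2\rceil},\qquad\Theta_\Phi(\varepsilon)\asymp\varepsilon^{-n/2}\quad(\Phi>n).$$
*The lower bounds remain valid if the directions may be taken from any fixed finite set of integer vectors, with constants depending on that set.*

*Proof.* The upper bounds are theorem 2. Suppose that $N$ units suffice for all $f\in\mathcal F$.

*Encoding signs.* Put $k=\lfloor1/(5\varepsilon)\rfloor$ and divide $U$ into $k^n$ equal cubes, indexed by $j\in\{1,\dots,k\}^n$. For any signs $s_j=\pm1$, let $f$ on cube $j$ be $s_j$ times the distance to the boundary of that cube. Then $f\in\mathcal F$. Let $K_j$ be the concentric cube of half the side. On $K_j$ we have $|f|\ge1/(4k)>\varepsilon$, so the output of an $\varepsilon$-solution has sign $s_j$ there.

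Translate the centres of the cubes by a common vector of norm at most $1/(20k)$ to obtain regular points $y_j$. Then $S^{-1}(y_j)\in K_j$. By lemma 2,
$$s_j=1\iff\text{there is }x\in K_j\text{ with }\ell^{y_j}(x)>0\text{ and all }\ell^{y_j}_{i,\pm}(x)>0.$$
By quantifier elimination, this condition is decided by the signs of at most $C$ polynomials of degree at most $C$ in the data at $y_j$.

Suppose that, for all these networks, the data at the points $y_j$ lie in the image of one polynomial map of bounded degree in $T$ variables. All $2^{k^n}$ choices of signs occur. Warren's bound then gives either $T\ge k^n$ or $2^{k^n}\le(Ck^n/T)^T$. In both cases
$$T\ge ck^n.\tag{5.1}$$

For an integer direction $w$, the number $w\cdot y_j$ is a function of $w\cdot j$, which takes $O(k)$ values. So the restrictions of the elements of $\mathcal W_l$ to the test points lie in a space $V_l\subset\mathbb R^{k^n}$ of dimension $O(k^l)$ that does not depend on the network. We give two parametrizations of the data.

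*Any depth.* Pad every layer to $N$ units. Take as variables the weights and biases, the masks, and the functions $\theta$ of equation 2.3. The masks and the functions $\theta$ lie in $V_1$, so $T\le C(N^2+Nk)$. Since $n\ge2$, equation 5.1 gives $N\ge ck^{n/2}$.

*Depth $n=2r+1$.* Cut the network at its middle layer $r+1$. Let $v$ be a unit of a layer $l>r+1$, counting the output as layer $n+1$. Then
$$\ell_v^y=\sum_{u\text{ in layer }r+1}\alpha_{uv}(y)\,\chi_u(y)\,\ell_u^y+b_v(y),\qquad\alpha_{uv},b_v\in\mathcal W_{l-r-2}.$$
The coefficients of each $\ell_u^y$ in this sum lie in $\mathcal W_r$.

For the output, $\alpha_{uv}$ and $b_v$ lie in $\mathcal W_r$. For a hidden unit $v$ they lie in $\mathcal W_{r-1}$, so they still lie in $\mathcal W_r$ after multiplication by $\theta_v$ in equation 2.3. Units of layers at most $r+1$ contribute to that equation only terms in $\mathcal W_{r+1}$. Hence each entry of the data, as a function of $j$, has the form
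$$\sum_{u=1}^N\alpha_u\chi_u\mu_u+\rho,\qquad\alpha_u,\mu_u\in V_r,\quad\chi_u\in V_1,\quad\rho\in V_{r+1}.$$
This is a cubic map in $T\le C(Nk^r+k^{r+1})$ variables. Equation 5.1 gives $N\ge ck^{r+1}-Ck$. As $r\ge1$, we conclude that $N\ge c'k^{\lceil n/2\rceil}$ for small $\varepsilon$. ∎

**Remark.** The rate at depth $n+1$ is within a factor of order $\sqrt{\log(1/\varepsilon)}$ of the unrestricted rate quoted in section 1.1. A nearly optimal network therefore needs no visible adaptation of its regions to the target.

## 6 Minimum Number of Orders

Below depth $n$, corollary 1 shows that the number of orders must grow as $\varepsilon\to0$. This section determines the growth for stable solutions. Let $\psi_\Phi(\varepsilon)$ be the least $\psi$ such that every $f\in\mathcal F$ has a stable $\varepsilon$-solution of depth $\Phi$ with at most $\psi$ orders. The width is unrestricted, and the directions may depend on $f$.

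We use theorem 1.1 of Geuchen et al. (2024) with regularity $1$, $p=\infty$ and $q=1$. After rescaling the ball into $U$ and extending the function, it reads as follows. For $\Phi<n$ and each $R\ge1$, there is an $f\in\mathcal F$ whose $L^1(U)$ distance from every sum of $R$ integrable functions $F_i(A_iy)$, with $A_i\in\mathbb R^{\Phi\times n}$, is at least $c(n,\Phi)R^{-1/(n-\Phi)}$.

**Theorem 4 (Trade-off between depth and orders).** *For $1\le\Phi<n$,*
$$\psi_\Phi(\varepsilon)\asymp\varepsilon^{1-n/\Phi}.$$

*Proof of the lower bound.* Given a stable solution with $\psi$ orders, put $\hat g(y)=\ell^y(y)$. For regular $y$, lemma 2 shows that $\operatorname{Lip}(\ell^y)\le\operatorname{Lip}(g)$. Comparing with the point $S^{-1}(y)$ gives
$$|\hat g(y)-f(y)|\le\delta\operatorname{Lip}(g)+\|g-f\|+\delta\le3\varepsilon.$$
By lemma 1,
$$\hat g(y)=\sum_I\Big(F_{I,0}(A_Iy)+\sum_{i=1}^ny_iF_{I,i}(A_Iy)\Big).$$
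Here $A_I$ runs over the $\psi^\Phi$ matrices whose rows are directions. Each $F_{I,i}$ is a bounded step function, locally constant at $A_Iy$ for regular $y$.

If $\tilde F$ is a primitive of such a function $F$ in its first variable, then
$$y_iF(Ay)=\lim_{\tau\to0}\frac{\tilde F(Ay+\tau y_i\mathbf e_1)-\tilde F(Ay)}\tau$$
at every regular $y$, and the quotients are uniformly bounded. So $\hat g$ is an $L^1$ limit of sums of $(2n+1)\psi^\Phi$ functions of $\Phi$ linear forms. For the function $f$ of the quoted theorem, this gives $3\varepsilon\ge c\psi^{-\Phi/(n-\Phi)}$, that is, $\psi\ge c\varepsilon^{1-n/\Phi}$.

*Proof of the upper bound.* There are three steps.

*Step 1: the directions.* By Jackson's theorem, some polynomial $P$ of degree at most $d=O(1/\varepsilon)$ satisfies $\|f-P\|\le\varepsilon/2$. Put $q=\lceil(d+1)^{1/\Phi}\rceil$ and
$$\mathcal A_l=\{(\mathbf e_l,c)\in\mathbb R^\Phi\times\mathbb R^{n-\Phi}:\ c\in\{1,\dots,q\}^{n-\Phi}\},\qquad1\le l\le\Phi.$$
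These are $\Phi q^{n-\Phi}=O(\varepsilon^{1-n/\Phi})$ directions in all. We claim that $P$ is a finite sum of products
$$\varphi_1(w_1\cdot x)\cdots\varphi_\Phi(w_\Phi\cdot x),\qquad w_l\in\mathcal A_l,\tag{6.1}$$
with univariate polynomials $\varphi_l$.

We use the duality argument of Lin and Pinkus (1993). Take a linear functional on the homogeneous polynomials of degree $i\le d$ that annihilates the products of that degree. Let $\pi(\omega)$ be its value on $(\omega\cdot x)^i$. The polynomial $\pi$ vanishes at every point
$$\omega=\sum_lt_lw_l=\Big(t,\sum_lt_lc_l\Big).$$
For generic $t$, the last $n-\Phi$ coordinates range over a product grid with $q^\Phi>d$ values on each axis. Hence $\pi(t,\cdot)=0$ for generic $t$, and so $\pi=0$. The powers $(\omega\cdot x)^i$ span the homogeneous polynomials of degree $i$, so the functional is zero. This proves the claim.

*Step 2: the network.* We choose parameters in the following order: $\eta$, a spacing $\tau\le1$, the centres, and a common half-width $h\le\tau$. Constants $C$ may now depend on the decomposition of $P$ and on $\eta$, but not on the later choices.

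For each product 6.1, start from $v_0=1$. In layer $l$, divide the range of $w_l\cdot x$ by points $t_0<\dots<t_{N+1}$ with gaps at most $\tau$. Put
$$v_l=\varphi_l(t_0)v_{l-1}+\sum_{c=1}^N\big(\varphi_l(t_c)-\varphi_l(t_{c-1})\big)G_c,$$
where $G_c$ has direction $w_l$, centre $t_c$ and input $v_{l-1}$. Take $h$ small enough that these gates have disjoint zones.

The terms of the open gates telescope. At most one further gate contributes, and its coefficient is $O(\tau)$. By induction, constant amplitudes are admissible, and
$$\|v_l-\varphi_l(w_l\cdot x)v_{l-1}\|\le C\tau,\qquad\operatorname{Lip}(v_l)\le C\operatorname{Lip}(v_{l-1})+C\tau/h.$$
Let $g$ be the sum of the functions $v_\Phi$ over all products. Then
$$\|g-P\|\le C\tau,\qquad\operatorname{Lip}(g)\le C\tau/h,\qquad\operatorname{Lip}(v_l)\le C\tau/h.\tag{6.2}$$

*Step 3: the straightening.* Let $\Pi_\gamma=\{w_\gamma\cdot x=t_\gamma\}$ be the central hyperplane of a gate $\gamma$. Choose the centres generically. At each point of $U$, the central hyperplanes and facets through that point then have linearly independent normals, since a dependence would impose a nontrivial affine equation on the centres.

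At each point of $\Pi_\gamma\cap U$, choose a vector $X$ with $w_\gamma\cdot X=1$ that is parallel to all other central hyperplanes and facets through that point. These vectors can be taken from a finite list that depends only on the directions. Use each on a small ball whose closure misses the remaining hyperplanes and facets, and combine them by a partition of unity. This gives smooth fields $X_\gamma$ near $\Pi_\gamma\cap U$, and a number $\rho>0$, with two properties:

- $w_\gamma\cdot X_\gamma=1$ and $|X_\gamma|\le K$, where $K$ depends only on the directions;
- within distance $\rho$ of any other central hyperplane or facet, $X_\gamma$ is parallel to it.

For small $h$, define
$$S(x)=x+h\sum_\gamma\kappa(s_\gamma)\frac{v_\gamma}{\Lambda_\gamma}X_\gamma(x).$$
Each term is zero outside the zone of its gate. At most $n$ zones meet at a point of $U$, so $\delta\le nK\eta h$.

Within distance $\rho$ of $\Pi_\gamma$ we have $s_\gamma(S(x))=\tilde s_\gamma(x)$. Farther away, for small $h$, the numbers $s_\gamma(x)$ and $s_\gamma(S(x))$ lie outside $[-1,1]$ on the same side. Lemma 3 therefore gives equation 2.1.

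By equation 6.2,
$$\operatorname{Lip}(S-\mathrm{id})\le K'\eta+C\tau+C'h,$$
where $K'$ depends only on the directions and $C'$ does not depend on $h$. Our order of choices lets us make this less than $1$, so that $S$ is injective.

Take $h$ so small that $\delta<\rho/2$. Coordinates within $\rho$ of $0$ or $1$ are unchanged by $S$, so $S(U)\subset U$. For the same reason, given $y\in U$, the contraction $x\mapsto y-(S(x)-x)$ maps $\{x\in U:|x-y|\le\delta\}$ into itself. Its fixed point solves $S(x)=y$. Hence $S$ is a homeomorphism of $U$.

Finally, $\delta\operatorname{Lip}(g)\le C\tau$. For small $\tau$ and $h$, the network is a stable $\varepsilon$-solution. ∎

## 7 Summary of Principles

Each layer can couple the output to one more order. The bend of a knot is enough to realize this coupling (lemma 3), and width cannot replace it (lemmas 1 and 2). For approximating $\mathcal F$ within $\varepsilon$, the consequences are as follows.

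| Depth | Orders required | Units required over standard partitions |
|---|---|---|
| $\Phi<n$ | unbounded; $\asymp\varepsilon^{1-n/\Phi}$ for stable solutions | no number suffices |
| $\Phi=n$ | $n$ | $\asymp\varepsilon^{-\lceil n/2\rceil}$ |
| $\Phi>n$ | $n$ | $\asymp\varepsilon^{-n/2}$ |

## 8 Discussion

A drawing of the partition may reveal very little about the function. By theorem 2, any continuous target can be approximated over a partition that looks like a uniform grid, with the information held in small bends and large weights. These are existence results in the uniform norm, and we make no claim that training finds such solutions.

Two questions remain open here. First, the lower bound of theorem 4 uses stability. Without it we have proved that the number of orders is unbounded, but not at what rate. Second, for standard partitions with fixed corners and otherwise uncontrolled distortion, proposition 1 and theorem 2 show that the least universal depth is $n-1$ or $n$. By theorem 1, universality at depth $n-1$ would require straightenings with no common modulus of continuity.
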